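# Sharp bounds for bracketing a root by explicit formulae

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how tightly $N$ evaluations can bracket the unique root of a function that changes sign on $[0,1]$, when each node is given by a formula in the earlier data, without comparisons and in exact arithmetic. For rational formulae, the best worst-case bracket length is $1/(N+1)$, which a uniform grid already attains. For rational formulae and strictly increasing functions, its infimum is $2^{-k}$ if $N=2k-1$ and $2^{1-k}/3$ if $N=2k$. For formulae that are continuous in the data, including data with an exact zero, it is the reciprocal of the Fibonacci number $F_{N+2}$, with or without monotonicity. The lower bounds hold for polynomials of unrestricted degree with a simple root, even if derivatives are supplied. The upper bounds come from explicit derivative-free formulae. Both optimal linear rates, $1/\sqrt2$ and $(\sqrt5-1)/2$, can be combined with efficiency index 2 at simple roots of analytic functions.

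**MR Subject Classification:** 65H05, 65Y20, 68Q17.

**Keywords:** root-finding, progressive explicit formulae, minimax bracket, Fibonacci search, efficiency index.

## §1 Introduction

Geometric computations often isolate one root of a function in an interval and then refine it. The refinement should be fast near the root and should make guaranteed progress from the start. Bisection has the best guarantee [12]. Interpolation methods have efficiency indices approaching the optimal value 2 [2, 9]. Hybrid methods use comparisons to switch between the two [1, 11].

Progressive methods [3, 4] compute each node by an explicit formula in the data obtained so far. The reparameterization-based method (RBM) of Wang, Qian and Chen [13] is of this kind. Its formulae, with or without derivatives, are rational, and its only comparison is the stopping test. Its authors assume that the interval contains a unique root, argue that convergence is then ensured, and list greater robustness as future work. This raises the question of how robust any such formulae can be.

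The closest earlier work concerns topological complexity, the number of comparisons needed to approximate a root. For strictly increasing functions, Novak and Woźniakowski [10] showed that none is needed if division, exp and log are available. Hertling showed that the four arithmetic operations and the absolute value also suffice [6], and that with the four operations alone exactly one comparison is needed [7]. These results minimize comparisons. To our knowledge, the exact number of evaluations needed without comparisons has not been determined.

This paper determines it for rational formulae (§2) and for continuous formulae (§3). Asymptotically, continuous formulae need $1.44\ldots$ times as many evaluations as bisection. Rational formulae need twice as many for increasing functions. Under the sole assumption of a unique root, they do no better in the worst case than a fixed grid. The results are collected in §4, and §5 shows that the optimal linear rates are compatible with the efficiency index 2 of the RBM.

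## §2 Rational formulae

### 2.1 Preliminary theory

Let $\mathcal U$ be the class of continuous functions on $[0,1]$ with $f(0)<0<f(1)$ and exactly one root $t^\star$. Let $\mathcal I$ be its strictly increasing members. Let $\mathcal U_P$ be the polynomials in $\mathcal U$ whose root is simple, and $\mathcal I_P$ those with $f'>0$ on $[0,1]$.

A *scheme* receives the data at the nodes $0$ and $1$ for free. It then chooses nodes $t_1,\dots,t_N$, each as a function of the earlier data, and obtains $y_i=f(t_i)$. Among the nodes in $[0,1]$, let $l$ be the largest with a negative value and $r$ the smallest with a positive value. The *bracket length* is

$$B_N(f)=\begin{cases}0,&\text{if some node equals }t^\star,\\ r-l,&\text{otherwise.}\end{cases}$$

Thus only the choice of nodes is restricted, and the final data may be processed in any way.

- A scheme is *rational* if each node is a quotient of two real polynomials in the earlier data. It stops if a node equals $t^\star$. We require that it can complete its $N$ steps for at least one polynomial.
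- A scheme is *continuous* on a class if each node is a continuous function on the set of all data produced by that class. This set includes data containing the value zero.

In the lower bounds, nodes may be anywhere in $\mathbb R$, and each evaluation may also return the derivatives up to a fixed order $\kappa$. Functions on which a rational scheme divides by zero are disregarded, which only favours the scheme. The schemes we construct use values only, stay in $[0,1]$, and never divide by zero.

We write $x^+=(|x|+x)/2$ and $x^-=(|x|-x)/2$. The Fibonacci numbers start with $F_1=F_2=1$, and

$$R_0=1,\qquad R_{2k-1}=2^k,\qquad R_{2k}=3\cdot2^{k-1}\qquad(k\ge1).$$

**Lemma 1.** Let finitely many distinct real nodes, including $0$ and $1$, carry prescribed values and derivatives up to order $\kappa$, with all prescribed first derivatives positive. Suppose that $z\in(0,1)$ and that the value at each node $t\in[0,1]$ has the sign of $t-z$. Then some $f\in\mathcal U_P$ with root $z$ has these data. If the values at the nodes in $[0,1]$ increase strictly with the node, one can take $f\in\mathcal I_P$.

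**Proof.** We may assume that $\kappa\ge1$ and that $z$ is a node. Use the prescribed Taylor polynomial near each node. Join these pieces into a smooth function that has the sign of $t-z$ on $[0,1]$, and has positive derivative there in the increasing case.

Approximate this function by polynomials in the $C^\kappa$ norm on an interval containing all nodes. Restore the data by adding a Hermite interpolant, which tends to zero as the approximation improves. The required properties survive every sufficiently small $C^1$ perturbation that vanishes at $z$. ∎

For lower bounds, we prepare a rational scheme as follows. Go through the nodes in order. If a node is identically equal to an earlier one, as a rational function of the data, delete it and identify the corresponding variables. No denominator becomes the zero polynomial, because the scheme has a complete run. Deletion can only strengthen the bounds below, so we keep the letter $N$.

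Let $Q$ be the product of all denominators and of the numerators of all differences of two nodes. Fix the endpoint values, with $f(0)<0<f(1)$, and fix all derivative data, with positive first derivatives. These constants range over an open set, so we can choose them to leave $Q(y_1,\dots,y_N)$ a nonzero polynomial.

Call $(y_1,\dots,y_n)$ *admissible* if substituting it into $Q$ does not give the zero polynomial. Its entries may lie in $\mathbb R$ or in the field $\mathbb R(\delta)$ of rational functions. For admissible data, the nodes used so far and the next node are defined and distinct. All but finitely many choices of the next value preserve admissibility.

### 2.2 The idea and the algorithm for increasing functions

The idea is to compute two points, one of which is almost the midpoint of the bracket. It is akin to Hertling's result [7] that one comparison suffices.

If $f$ is increasing, the pair $(l,r)$ maximizes $|1/y_i-1/y_j|$. A high power of this quantity suppresses all pairs on one side of the root, although we cannot tell which side. We therefore form two averages, one tilted to the left and one to the right.

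Suppose that $\nu$ nodes in $[0,1]$, including the endpoints, have nonzero values. For positive integers $J,K$, put

$$W_{ij}^{\pm}=\frac{(1/y_i-1/y_j)^{2K}\,(1+t_i+t_j)^{\pm J}}{\sum_k\bigl(1+(t_k-t_i)(t_j-t_k)\bigr)^K},\qquad T^{\pm}=\frac{\sum_{i<j}W_{ij}^{\pm}\,(t_i+t_j)/2}{\sum_{i<j}W_{ij}^{\pm}}.\tag{1}$$

The sum over $k$ has nonnegative terms and is at least 1. The pair $(l,r)$ has positive weight. Hence $T^\pm$ are defined and lie in $[0,1]$.

Given $\eta\in(0,1)$, choose first $J$ and then $K$ so that

$$\nu^3\bigl[(1-\eta/3)^J+3^J(1+\eta^2)^{-K}\bigr]\le\eta/2.\tag{2}$$

With repeated squaring, Eq. (1) takes $O(\nu^3\log(\nu/\eta))$ arithmetic operations.

**Algorithm 1.** A rational scheme for $f\in\mathcal I$.

**Input:** $f$, $N\ge1$ and $\eta\in(0,1)$. **Output:** The nodes.

1. **Begin:** Evaluate $f$ at $1/2$ if $N$ is odd, and at $1/3$ and $2/3$ if $N$ is even.
2. While fewer than $N$ evaluations have been made, compute $T^-$ and $T^+$ from the current data and evaluate $f$ at both.
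3. **End:** Output the nodes.

**Lemma 2.** If $f\in\mathcal I$, $r-l\ge\eta$ and Eq. (2) holds, then $T^-$ or $T^+$ is within $\eta$ of $(l+r)/2$.

**Proof.** Put $M=1/f(r)-1/f(l)$. By monotonicity, $|1/y_i-1/y_j|\le M$ for every pair. For the pair $(l,r)$, the sum over $k$ in Eq. (1) is at most $\nu$, since no node lies between $l$ and $r$.

Suppose first that $1/|f(l)|\le M/2$. For a pair with $t_i\le t_j$, we bound the ratio of $W^-_{ij}$ to the weight of $(l,r)$.

1. If $t_j\le l$, then $|1/y_i-1/y_j|\le M/2$. The ratio is at most $\nu3^J4^{-K}$.
2. If $t_i\ge r$, the ratio is at most $\nu\bigl((1+l+r)/(1+2r)\bigr)^J\le\nu(1-\eta/3)^J$.
3. Suppose that $t_i\le l$ and $t_j\ge r$, and that $t_i\le l-\eta$ or $t_j\ge r+\eta$. The term with $t_k=l$ or $t_k=r$ is then at least $(1+\eta^2)^K$. The ratio is at most $\nu3^J(1+\eta^2)^{-K}$.

By Eq. (2), these pairs carry at most the fraction $\eta/2$ of the total weight. Every other pair has its midpoint within $\eta/2$ of $(l+r)/2$. Hence $|T^--(l+r)/2|\le\eta$.

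Otherwise $1/f(r)\le M/2$. The same estimates then hold for $W^+$, with the first two cases interchanged, because $(1+2l)/(1+l+r)\le1-\eta/3$. ∎

### 2.3 Discussions on the optimal bracket length

**Theorem 1.** Every rational scheme satisfies $\sup_{f\in\mathcal I_P}B_N(f)\ge1/R_N$. Algorithm 1 satisfies $B_N(f)\le1/R_N+2\eta$ for all $f\in\mathcal I$.

**Proof.** By Lemma 2, each pair of evaluations replaces a bracket of length $h$ by one of length at most $h/2+\eta$. This is also true when $h<\eta$. The upper bound follows.

For the lower bound, prepare the scheme as in §2.1 and let $\varepsilon$ be the supremum. A *position* is an admissible real vector $(y_1,\dots,y_n)$ such that the values at the nodes in $[0,1]$ are nonzero and strictly increasing. We prove by induction on $m=N-n$ that every position satisfies

$$r-l\le R_m\varepsilon.\tag{3}$$

The case $m=0$ follows from Lemma 1, and the case $m=N$ is the theorem.

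Let $m\ge1$ and $x=t_{n+1}$. If $x\notin(l,r)$, the position extends with the same bracket, and Eq. (3) follows. So let $x\in(l,r)$. Either sign can be given to $y_{n+1}$, and therefore

$$\max(x-l,\;r-x)\le R_{m-1}\varepsilon.\tag{4}$$

We next find integers $i,j\ge0$ with

$$x-l\le2^i\varepsilon,\qquad r-x\le2^j\varepsilon,\qquad i+j\le m-1.\tag{5}$$

*(1) Answers depending on a parameter.* We choose the remaining values in $\mathbb R(\delta)$. Each node is then rational in $\delta$, so it has the same limit in $\mathbb R\cup\{\infty\}$ as $\delta\to0$ from either side.

Each limit $p\in[0,1]$ is declared *tied* or *fixed* when it first occurs, and receives a line $g_p$ and a level:

$$\text{tied: } g_p(t)=\delta+\delta^2t,\ \text{level }0;\qquad \text{fixed: } g_p(t)=c_p+t-p,\ \text{level }c_p\ne0.$$

The nodes of the position that lie in $[0,1]$ are fixed, with their values as levels. The point $x$ is tied. We keep the levels nondecreasing in $p$, with equality only among tied points.

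The *left gap* runs from the last point of negative level to the first tied point. The *right gap* runs from the last tied point to the first point of positive level. Initially they are $(l,x)$ and $(x,r)$.

A new limit between two tied points is tied. A new limit between two adjacent fixed points is fixed, with an intermediate level. A new limit inside a gap splits it in two. Declaring it tied keeps one part as the gap, and declaring it fixed keeps the other. We keep the longer part.

Thus the final gaps have lengths at least $2^{-i}(x-l)$ and $2^{-j}(r-x)$, for some $i,j\ge0$ with $i+j\le m-1$.

*(2) Admissibility.* A node whose limit is outside $[0,1]$ receives any admissible constant value. A node $t_k$ with limit $p\in[0,1]$ receives

$$y_k=g_p(t_k)+\delta^3P(t_k).$$

Here $P$ is a polynomial in $t$, initially zero, whose coefficients lie in $\mathbb R(\delta)$ and have no pole at $0$.

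Before answering at $t_k$, add to $P$ the term $\gamma\delta^e\prod(t-t_h)$. The product runs over all earlier nodes, including the endpoints, and $e$ is large enough to remove the poles at $0$. Earlier values are unchanged. The new value is a nonconstant affine function of the real number $\gamma$, so some $\gamma$ makes it admissible.

*(3) Both signs of $\delta$ are possible.* Let $\delta\ne0$ be small and real, so that $Q\ne0$. Two nodes in $[0,1]$ with the same line have correctly ordered values, because $g_p+\delta^3P$ has derivative at least $\delta^2-O(|\delta|^3)>0$ on $[0,1]$. Two nodes with different lines have different limits and strictly ordered levels. Hence the values are strictly increasing and nonzero. By Lemma 1 they come from a member of $\mathcal I_P$.

Nodes with tied limits have values with the sign of $\delta$. So the final bracket tends to the left gap as $\delta\downarrow0$, and to the right gap as $\delta\uparrow0$. Both gaps have length at most $\varepsilon$, which proves Eq. (5).

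*(4) Counting.* If $m=2k$, then $\min(i,j)\le k-1$. Eqs. (4) and (5) give $r-l\le(2^{k-1}+2^k)\varepsilon=R_m\varepsilon$.

If $m=2k+1$ and $i,j\le k$, then $r-l\le2^{k+1}\varepsilon=R_m\varepsilon$. In the remaining case $m=2k+1$ and $\min(i,j)\le k-1$, so $r-l\le(2^{k-1}+3\cdot2^{k-1})\varepsilon=R_m\varepsilon$. ∎

Without monotonicity, the signs at all nodes can be hidden at once.

**Theorem 2.** Every rational scheme satisfies $\sup_{f\in\mathcal U_P}B_N(f)\ge1/(N+1)$. The nodes $t_i=i/(N+1)$ attain this bound on $\mathcal U$.

**Proof.** The second statement is clear. For the first, prepare the scheme, and let the integer $b\ge2$ exceed the degrees of $Q$ and of all numerators. Substitute $y_i=\sigma_i\delta^{b^i}$, where $\sigma_i=\pm1$ and $\delta>0$.

Distinct monomials give distinct powers of $\delta$. So $Q\ne0$ for small $\delta$, and each nonzero numerator or denominator has one dominant monomial, independent of the signs. If the two dominant monomials of $t_i$ coincide, then $t_i$ tends to the ratio of their coefficients as $\delta\to0$. Otherwise $t_i\to0$ or $|t_i|\to\infty$. In all cases the limit $p_i\in\mathbb R\cup\{\infty\}$ is independent of the signs.

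The points $p_i$ cut $[0,1]$ into at most $N+1$ intervals. Let $z$ be the midpoint of a longest one. Take $\sigma_i=-1$ if $p_i$ is finite and less than $z$, and $\sigma_i=1$ otherwise. For small $\delta$, Lemma 1 gives a member of $\mathcal U_P$ with these data. Its bracket tends to the chosen interval. ∎

**Remark 1.** Theorems 1 and 2 apply to both univariate versions of the RBM, since a stopping test only shortens the list of nodes. By Lemma 1, the root can be placed at the midpoint of the final bracket. So for every $N$ and every $c<1/(2N+2)$, there is a polynomial in $\mathcal U_P$ for which each of the first $N$ iterates has error greater than $c$. No rational modification of the formulae avoids this. The polynomial depends on $N$, so the statement concerns uniform guarantees and does not conflict with fast local convergence.

## §3 Continuous formulae

### 3.1 The idea and the algorithm

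Fibonacci search [8] keeps two interior nodes $u<v$ and discards the part of the interval to the left of $u$ or to the right of $v$. If $t^\star\in(u,v)$, both choices are safe. Moreover, the three moves "left, right, right" and "right, left, left" then reach the same interval $(u,v)$. This is the redundancy that the golden ratio encoder [5] uses to tolerate inexact comparisons.

The difficulty is to deform the nodes of one route continuously into those of the other. Each route makes one useless evaluation and then visits the same two points, in opposite orders. We use the useless evaluation as a spare place in which to exchange them.

For $N=1$, take the midpoint. For $N\ge2$, let $L_k=F_{N+2-k}/F_{N+2}$ for $0\le k\le N+1$, so that $L_k=L_{k+1}+L_{k+2}$. Stage $k$ has an interval $[a_k,a_k+L_k]$, two points

$$u_k=a_k+L_{k+2},\qquad v_k=a_k+L_{k+1},$$

and two stored values $\alpha_k,\beta_k$. For $k\le N-3$, put

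$$u'=u_k-L_{k+4},\quad v'=v_k+L_{k+4},\quad p=v_k-L_{k+4},\quad q=u_k+L_{k+4}.$$

Write $y_X,y_Y,y_Z$ for $y_{k+3},y_{k+4},y_{k+5}$. Each row of Table 1 defines a piecewise linear function of $\theta$, constant outside $[0,1]$. A subscript $k$ denotes its value at $\theta_k$, with the entries of stage $k$.

**Table 1.** The passage from one route to the other.

| $11\theta$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $G$ | 0 | 1 | 1 | 1 | 1 | 1 | 1 | 1 | 1 | 1 | 1 | 0 |
| $S$ | 0 | 0 | 1 | 1 | 1 | 1 | 1 | 1 | 1 | 1 | 0 | 0 |
| $D$ | 0 | 0 | 0 | 0 | 0 | 0 | 1 | 1 | 1 | 1 | 1 | 1 |
| $X$ | $u'$ | $u'$ | $u'$ | $p$ | $p$ | $p$ | $p$ | $p$ | $p$ | $v'$ | $v'$ | $v'$ |
| $Y$ | $p$ | $p$ | $p$ | $p$ | $p$ | $q$ | $q$ | $q$ | $q$ | $q$ | $q$ | $q$ |
| $Z$ | $q$ | $q$ | $q$ | $q$ | $q$ | $q$ | $q$ | $p$ | $p$ | $p$ | $p$ | $p$ |
| $\hat\alpha$ | $y_Y$ | $y_Y$ | $y_Y$ | $y_Y$ | $y_X$ | $y_X$ | $y_X$ | $y_X$ | $y_Z$ | $y_Z$ | $y_Z$ | $y_Z$ |
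| $\hat\beta$ | $y_Z$ | $y_Z$ | $y_Z$ | $y_Z$ | $y_Z$ | $y_Z$ | $y_Y$ | $y_Y$ | $y_Y$ | $y_Y$ | $y_Y$ | $y_Y$ |

Inspection of adjacent columns gives the following property for every $\theta$.

**(T)** Both $p$ and $q$ occur among $X,Y,Z$. If $(y_X,y_Y,y_Z)=(f(X),f(Y),f(Z))$, then $(\hat\alpha,\hat\beta)=(f(p),f(q))$.

Stage quantities with negative indices are zero. Stage $k$ computes

$$\begin{aligned}
m_k&=1-s_{k-1}-s_{k-2},\qquad \rho_k=\frac{\alpha_k^-}{\alpha_k^-+\beta_k^++s_{k-1}+s_{k-2}},\\
\theta_k&=(1-g_{k-1}-g_{k-2})\rho_k+g_{k-1}(1-d_{k-1})+g_{k-2}(1-d_{k-2}),\\
g_k&=m_kG_k,\qquad s_k=m_kS_k,\\
d_k&=m_kD_k+s_{k-1}(1-d_{k-1})+s_{k-2}(1-d_{k-2}),\\
a_{k+1}&=a_k+d_kL_{k+2},\qquad t_{k+3}=m_kX_k+s_{k-1}Y_{k-1}+s_{k-2}Z_{k-2}.
\end{aligned}\tag{6}$$

After the evaluation at $t_{k+3}$, it sets

$$(\alpha_{k+1},\beta_{k+1})=(1-s_{k-2})\bigl[(1-d_k)(y_{k+3},\alpha_k)+d_k(\beta_k,y_{k+3})\bigr]+s_{k-2}(\hat\alpha_{k-2},\hat\beta_{k-2}).\tag{7}$$

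Here $d_k$ is the direction of the move. The weight $g_k$ steers the next two moves towards $(u_k,v_k)$, and $s_k$ hands the choice of their nodes to the table. Piecewise linear functions can be written with absolute values, so each stage uses a bounded number of the operations $+,-,\times,\div,|\cdot|$.

**Algorithm 2.** A continuous scheme for $f\in\mathcal U$.

**Input:** $f$ and $N\ge2$. **Output:** The nodes.

1. **Begin:** Set $a_0=0$, $t_1=u_0$, $t_2=v_0$, $\alpha_0=f(t_1)$ and $\beta_0=f(t_2)$.
2. For $k=0,\dots,N-3$, apply Eq. (6), evaluate $f(t_{k+3})$, and apply Eq. (7).
3. **End:** Output the nodes.

### 3.2 Discussions on the optimal bracket length

**Theorem 3.** Algorithm 2 is a continuous scheme on $\mathcal U$. For every $f\in\mathcal U$, it gives $B_N(f)\le1/F_{N+2}$. Even when a node equals $t^\star$, it gives $r-l\le2/F_{N+2}$.

**Proof.** Call a stage $k\le N-2$ *regular* if the following hold.

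- (a) $g_{k-1}=s_{k-1}=s_{k-2}=0$.
- (b) The points $a_k,u_k,v_k,a_k+L_k$ are nodes already used, $a_k<t^\star<a_k+L_k$, and $(\alpha_k,\beta_k)=(f(u_k),f(v_k))$.
- (c) $\theta_k\in[0,1]$. If $\theta_k>0$ then $t^\star>u_k$, and if $\theta_k<1$ then $t^\star<v_k$.

Since $u_k<v_k$ and the root is unique, $f(u_k)<0$ or $f(v_k)>0$. So under (a) and (b), the number $\rho_k$ is defined and has the properties in (c). In particular, stage 0 is regular.

An *ordinary move* has either $d_k=0$ and new node $u'$, or $d_k=1$ and new node $v'$. It gives $(u_{k+1},v_{k+1})=(u',u_k)$ or $(v_k,v')$, respectively. The square bracket in Eq. (7) updates the stored values accordingly.

Let stage $k$ be regular. We follow the algorithm to the next regular stage, or until the evaluations run out.

*Case 1: $\theta_k\in\{0,1\}$.* Then $g_k=s_k=0$ and the move is ordinary. By (c), the new interval contains $t^\star$ in its interior. Also $\theta_{k+1}=\rho_{k+1}$, so stage $k+1$ is regular.

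In the other cases $0<\theta_k<1$, and so $u_k<t^\star<v_k$.

*Case 2: $0<\theta_k<1$ and $s_k=0$.* Suppose that $\theta_k\le1/11$, the case $\theta_k\ge10/11$ being symmetric. The move is ordinary with $d_k=0$. Both values stored at stage $k+1$ are negative, so $\rho_{k+1}=\theta_{k+1}=1$.

Hence $g_{k+1}=s_{k+1}=0$, and the next move is ordinary with $d_{k+1}=1$. Stage $k+2$ satisfies (a) and (b). It also satisfies (c), because $u_{k+2}=u_k<t^\star$ and $\theta_{k+2}=(1-g_k)\rho_{k+2}+g_k$.

*Case 3: $s_k>0$.* Then $g_k=1$, and either $s_k=1$ or $d_k\in\{0,1\}$. For $i=k+1$ and then $i=k+2$, the denominator of $\rho_i$ is at least $s_k$, and Eq. (6) gives

$$\theta_i=1-d_k,\qquad m_i=1-s_k,\qquad g_i=s_i=0,\qquad d_i=1-d_k.$$

Since $L_{k+2}=L_{k+3}+L_{k+4}$, it follows that $a_{k+3}=u_k$. Thus stage $k+3$ has the interval $[u_k,v_k]$ and the interior points $p,q$ of stage $k$.

If $s_k=1$, the three new nodes are $X_k,Y_k,Z_k$ by Eq. (6). If $s_k<1$, the directions are $(0,1,1)$ or $(1,0,0)$. Ordinary moves in these directions use the nodes $(u',p,q)$ or $(v',q,p)$, which again are $X_k,Y_k,Z_k$. In both situations, (T) and Eq. (7) give $(\alpha_{k+3},\beta_{k+3})=(f(p),f(q))$. Also $\theta_{k+3}=\rho_{k+3}$, so stage $k+3$ is regular.

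In all three cases the nodes lie in $[0,1]$ and the denominators are positive. This proves continuity.

Follow this chain of regular stages to its last member $k\le N-2$, and put $h=1/F_{N+2}$. There are three possibilities.

- If $k=N-2$, the four nodes in (b) have spacing $h$.
- If $k=N-3$, Case 2 or 3 holds. Then $t^\star\in(u_k,v_k)$, an interval of length $h$.
- If $k=N-4$, Case 3 holds. Then $t^\star\in(u_k,v_k)$, an interval of length $2h$ whose midpoint $p=q=Y_k$ is the node $t_N$.

In each case, $t^\star$ is interior to an interval that nodes divide into parts of length $h$. Both bounds follow. ∎

**Theorem 4.** Every scheme that is continuous on $\mathcal I_P$ satisfies $\sup_{f\in\mathcal I_P}B_N(f)\ge1/F_{N+2}$.

**Proof.** Let $\varepsilon$ be the supremum. Let $\mathcal M$ consist of the continuous strictly increasing functions on $\mathbb R$ that equal $2t-1$ outside $(0,1)$. Given $\psi\in\mathcal M$, answer each evaluation with the value $\psi(t)$ and the derivatives $1,0,\dots,0$. By Lemma 1 and induction, all data so obtained also come from members of $\mathcal I_P$. Hence the scheme is defined and continuous on them.

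In this proof, call such data a *position*. Its *gaps* are $(l,x)$ and $(x,r)$ if some node $x$ has value zero. Otherwise its only gap is $(l,r)$.

*(1) Every gap is a limit of gaps of positions with no zero value and the same number of nodes.* It suffices to treat a gap $(x,r)$, the other side being symmetric. Let $z$ be its midpoint. Let $\psi_0$ be the nondecreasing piecewise linear interpolant of the data and of $(z,0)$, equal to $2t-1$ outside $(0,1)$. Take $\psi_1\in\mathcal M$ with root $z$.

For $0<\delta<1$, the function $(1-\delta)\psi_0+\delta\psi_1$ lies in $\mathcal M$ and has root $z$. It tends uniformly to $\psi_0$ as $\delta\to0$. By continuity and induction on the index, its nodes and values tend to those of the given position. No limiting node equals $z$. So for small $\delta$ no value is zero, and the gap tends to $(x,r)$.

*(2) If $m$ evaluations remain, every gap has length at most $F_{m+2}\varepsilon$, and $r-l\le F_{m+3}\varepsilon$.* The induction follows the optimality proof of Fibonacci search [8].

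For $m=0$, a position with no zero value has $r-l\le\varepsilon$. By (1), every gap has length at most $\varepsilon$, and so $r-l\le2\varepsilon$.

Let $m\ge1$, and take a position with no zero value. If the next node lies in $(l,r)$, answer zero. Otherwise give any consistent answer. Neither $l$ nor $r$ changes, so $r-l\le F_{m+2}\varepsilon$ by induction. By (1), this bounds every gap of every position with $m$ evaluations left.

If a position has two gaps, the next node misses one of them. That one is still a gap after the evaluation, so its length is at most $F_{m+1}\varepsilon$. Hence $r-l\le(F_{m+1}+F_{m+2})\varepsilon=F_{m+3}\varepsilon$.

Applying (2) to the initial gap $(0,1)$ gives $1\le F_{N+2}\varepsilon$. ∎

**Remark 2.** Continuity at a zero value is essential. Without it, the expression $y/|y|$ acts as a comparison and reproduces bisection.

### 3.3 Illustration of the continuous formulae

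**Example 1.** Let $N=5$ and $f(t)=13t-\xi$ with $5\le\xi\le8$. Then $t_1=5/13$, $t_2=8/13$ and $\theta_0=(\xi-5)/3$. Table 2 shows the remaining nodes. The fourth and fifth nodes exchange places while the third holds the point $6/13$.

**Table 2.** Exact nodes of Algorithm 2 in Example 1.

| $\xi$ | 5 | 5.5 | 6 | 6.5 | 7 | 7.5 | 8 |
|---|---|---|---|---|---|---|---|
| $13t_3$ | 3 | 3 | 6 | 6 | 6 | 10 | 10 |
| $13t_4$ | 6 | 6 | 6 | 7 | 7 | 7 | 7 |
| $13t_5$ | 4 | 7 | 7 | 7 | 6 | 6 | 9 |

## §4 Comparisons among different kinds of formulae

Table 3 lists the reciprocal of $\inf\sup_fB_N(f)$, where the infimum is over all schemes of the given kind. The first row is the classical optimality of bisection [12]. The others are Theorems 1–4.

**Table 3.** Best guaranteed reduction of the interval.

| Formulae | Functions | General $N$ | $N=3$ | $N=4$ | $N=8$ | $N=20$ |
|---|---|---|---|---|---|---|
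| unrestricted | $\mathcal I$ or $\mathcal U$ | $2^N$ | 8 | 16 | 256 | 1048576 |
| continuous | $\mathcal I$ or $\mathcal U$ | $F_{N+2}$ | 5 | 8 | 55 | 17711 |
| rational | $\mathcal I$ | $R_N$ | 4 | 6 | 24 | 1536 |
| rational | $\mathcal U$ | $N+1$ | 4 | 5 | 9 | 21 |

Monotonicity does not affect the optimum for unrestricted or continuous formulae. For rational formulae, it changes the number of evaluations for a bracket of length $\varepsilon$ from about $1/\varepsilon$ to $2\log_2(1/\varepsilon)+O(1)$.

## §5 Extending the formulae to efficiency index 2

Call $f\in\mathcal U$ *regular at its root* if it is analytic near $t^\star$ and $f'(t^\star)\ne0$. We construct two infinite derivative-free schemes that use no constants depending on $f$:

- a rational scheme on $\mathcal I$, for which we put $\lambda=\sqrt2$;
- a continuous scheme on $\mathcal U$, for which we put $\lambda=(1+\sqrt5)/2$.

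Write $\hat f=f/(1+f^2)$, $\hat y_i=\hat f(t_i)\in[-1/2,1/2]$, and $[x]=\min(1,x^+)$.

### 5.1 The algorithm

Let $e_1=e_2=1$ and $e_i=\frac14+5\cdot2^{i-5}$ for $i\ge3$. Then $e_{i+1}=e_1+\dots+e_i-i/4$ for $i\ge2$.

A *fast run* of length $m$, with centre $c$, radius $h>0$ and threshold $\tau>0$, uses the nodes

$$x_i=\bigl[z_{i-1}+(-1)^ih^{e_i}\bigr],\qquad i=1,\dots,m.$$

Here $z_0=z_1=c$. For $i\ge2$, the point $z_i$ is given by the usual inverse interpolation formula (cf. [9])

$$z_i=\sum_{k\le i}x_k\prod_{j\le i,\ j\ne k}\frac{\hat f(x_j)}{\hat f(x_j)-\hat f(x_k)},$$

with each reciprocal $1/d$ replaced by $d/\max(d^2,\tau^2)$. The formulae are then continuous for all data.

**Lemma 3.** Let $f$ be regular at its root. There is $h_*>0$ with the following property. Suppose that $m\ge4$, $h\le h_*$, $|c-t^\star|\le h/2$ and $\tau\le h^{2^m}$. Allow each node to be displaced by at most $\tau$ before it is used. Then $x_{m-1}$ and $x_m$ lie on opposite sides of $t^\star$, both satisfy $|\hat f|\ge\tau$, and $|x_m-x_{m-1}|\le h^{2^{m-4}}$.

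**Proof.** Put $\eta_i=h^{e_i}$. Since $e_i\le2^{m-2}$, we have $\tau\le\eta_i^4$. We prove that

$$\eta_i/4\le(-1)^i(x_i-t^\star)\le2\eta_i.\tag{8}$$

All smallness conditions on $h$ below depend only on $f$. Eq. (8) is immediate for $i=1,2$.

Suppose that it holds up to $i\ge2$. Then $|x_j-x_k|\ge\eta_k/8$ for $k<j\le i$. Indeed, the two nodes are on opposite sides of the root, or else $\eta_j\le h^{1/2}\eta_k$. The corresponding values of $\hat f$ therefore differ by at least $\tau$, and $z_i$ is the exact interpolated value.

The local inverse of $\hat f$ is analytic. The interpolation remainder and Cauchy's estimates give a constant $C_f$ with

$$|z_i-t^\star|\le C_f^{\,i}\eta_1\cdots\eta_i=(C_fh^{1/4})^i\eta_{i+1}\le\eta_{i+1}/8.$$

This proves Eq. (8) for $i+1$, and no clipping occurs. Eq. (8) gives the claims about sides and values. Finally, $|x_m-x_{m-1}|\le4\eta_{m-1}\le h^{2^{m-4}}$. ∎

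The scheme works in blocks $j=1,2,\dots$. Block $j$ has $6+M_j$ evaluations, where $M_j=2j+10$. Let $n_j$ be the number of evaluations before it, and put

$$h_1=2,\quad h_{j+1}=6\lambda^{-M_j}h_j,\quad H_j=\min\{\exp(-2^{n_j}),\,h_{j+1}/6\},\quad \tau_j=H_j^{2^{M_j}}.$$

We shall show that $r-l<h_j$ at the start of block $j$. Within that block, define the *soft bracket* by

$$\tilde l=\max_i\,t_i\,[-\hat y_i/\tau_j],\qquad \tilde r=1-\max_i\,(1-t_i)\,[\hat y_i/\tau_j].$$

It depends continuously on the data and contains $(l,r)$. It can only shrink as nodes are added and $j$ increases.

**Algorithm 3.** Block $j$ of the combined scheme.

1. Make a fast run of length 6, with radius $h_j^{1/2}$, threshold $\tau_j$ and centre
$$c_j=\sum_i\frac{t_i}{\hat y_i^2+h_j^2}\Big/\sum_i\frac1{\hat y_i^2+h_j^2}.$$
2. Compute the soft bracket and $\mu=[\,2-2(\tilde r-\tilde l)/h_{j+1}\,]$.
3. Use $M_j$ further nodes, each equal to $(1-\mu)\cdot(\text{safe proposal})+\mu\cdot(\text{fast proposal})$.

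The fast proposals are those of a run with centre $(\tilde l+\tilde r)/2$, radius $\max(\tilde r-\tilde l,H_j)$ and threshold $\tau_j$. They are computed from the nodes actually used in Step 3.

*Safe proposals in the rational case.* These come in pairs $T^-,T^+$ from Eq. (1), with $\eta=\tau_j$. Each node in Algorithm 3 is a continuous function, on a compact box, of the earlier $t_i$, the $\hat y_i$ and the current safe proposal. Replace this function by a Bernstein polynomial that approximates it within $\tau_j$. The polynomial also takes values in $[0,1]$, and the resulting scheme is rational.

*Safe proposals in the continuous case.* Average the midpoints $(t_i+t_k)/2$ with the weights $y_i^-y_k^+(h_j-|t_i-t_k|)^+$. If $r-l<h_j$, some weight is positive, and the average is at distance less than $h_j/2$ from $t^\star$. Centre an interval of length $\min(h_j,1)$ there, and shift it into $[0,1]$ if necessary. It has $t^\star$ in its interior.

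The proposals are the two ends of this interval, followed by the $M_j-2$ nodes of Algorithm 2 on it. They are computed from the values actually returned, with $\mu$ added to the denominator of $\rho_k$, and are clipped to $[0,1]$.

For arbitrary data, Eq. (6) gives $s_k\ge0$ and $s_k+s_{k-1}\le1$ by induction. So the denominator is positive when $\mu>0$. When $\mu=0$, it is positive by the proof of Theorem 3. Hence the scheme is continuous.

### 5.2 Discussions on the convergence order

**Theorem 5.** There is an absolute constant $C$ such that each of the two schemes satisfies

$$B_n(f)\le\lambda^{-n+C\sqrt n}\qquad(n\ge1)$$

for every $f$ in its class. If $f$ is also regular at its root, then for all sufficiently large $n$,

$$B_n(f)\le\exp\bigl(-2^{\,n-C\sqrt n}\bigr).$$

**Proof.** We first show by induction that $r-l<h_j$ at the start of block $j$, unless the rational scheme has stopped at the root. If $\mu>0$, then $r-l\le\tilde r-\tilde l<h_{j+1}$ already.

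Let $\mu=0$. In the rational case, Lemma 2 leaves a bracket of length at most $2^{-M_j/2}h_j+4\tau_j<h_{j+1}$. In the continuous case, Theorem 3 and $F_m\ge\lambda^{m-2}$ give $r-l\le2h_j/F_{M_j}<h_{j+1}$.

Since $n_j=j^2+O(j)$ and $h_j=\lambda^{-n_j+O(j)}$, the first bound follows.

Now let $f$ be regular at its root. Then $|\hat f(t)|/|t-t^\star|$ lies between two positive constants on $[0,1]\setminus\{t^\star\}$. Some node is within $h_j$ of the root. Therefore

$$\sum_i\frac{|t_i-t^\star|}{\hat y_i^2+h_j^2}=O(n_j/h_j),\qquad \Bigl(\sum_i\frac1{\hat y_i^2+h_j^2}\Bigr)^{-1}=O(h_j^2).$$

So $|c_j-t^\star|=O(n_jh_j)$, which is at most $h_j^{1/2}/2$ for large $j$. By Lemma 3, Step 1 then gives $\tilde r-\tilde l\le h_j^2\le h_{j+1}/2$. Hence $\mu=1$, and Lemma 3 applies to Step 3 as well.

Let $\exp(-E_j)$ be the length of the soft bracket at the end of block $j$. For large $j$, we have shown that

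$$E_j\ge2^{M_j-4}\min(E_{j-1},\,2^{n_j}).$$

Since $n_{j+1}=n_j+M_j+6$, induction gives $E_j\ge c\,2^{n_{j+1}-10j}$ for large $j$, with some $c\in(0,1]$ depending on $f$. For $n_{j+1}\le n<n_{j+2}$, we have $B_n(f)\le\exp(-E_j)$ and $n_{j+1}-10j=n-O(\sqrt n)$. This proves the second bound. ∎

By Theorems 1 and 4, neither value of $\lambda$ can be increased. The second bound says that the R-order per evaluation, and hence the efficiency index, is at least 2.

## §6 Discussions and conclusions

The worst-case robustness of progressive explicit formulae is governed by the operations they use. With a unique root as the only assumption, no rational formulae, including those of the RBM, guarantee more than a uniform grid. Monotonicity raises the best guaranteed reduction to a factor $\sqrt2$ per evaluation. Continuous formulae with absolute values reach the golden ratio without monotonicity, and no other continuous operations do better. Neither rate requires giving up efficiency index 2.

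These results count evaluations in exact arithmetic. The high powers in Eq. (1) and the polynomial approximations in §5 are not intended for floating-point use. The lower bounds place no limit on the degree or the conditioning of the polynomial. It remains open what the optimal brackets are when these are bounded together with the size of the formulae, and whether the loss of $O(\sqrt n)$ evaluations in Theorem 5 can be reduced to a constant.
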